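\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\large A criterion for decentralized partial stabilization\\ of analytic control-affine systems in small time\\ with application to nonholonomic formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a real-analytic control-affine system whose inputs are divided among several stations. The stations share a clock, but each of them measures only its own output and has no communication link to the others. We obtain a necessary and sufficient condition for all the outputs to be stabilized, locally and in arbitrarily small time, by continuous time-periodic dynamic feedback laws that vanish at zero. The condition is that every group of stations, if given the full state, can continuously steer to the target those nearby states from which the remaining stations cannot notice it. No observability, constant rank, or linearization hypothesis is imposed. For driftless systems, we derive a sufficient condition in terms of Lie brackets, which is also necessary if the target is a point. As an application, we prove that a rigid formation of analytic nonholonomic agents, each satisfying a rank condition for its position, is locally stabilizable in small time from directed range measurements if and only if every subgroup that measures no outside agent is itself rigid.
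\end{abstract}

\section{Introduction}
In coordination problems, each controller usually has access to only a part of the variables that have to be stabilized. This restriction is especially severe for nonholonomic systems. A motion along a Lie bracket may require inputs that belong to different controllers, while the error to be corrected may be visible to only one of them.

Time-varying feedback is the standard way to overcome Brockett's obstruction~\cite{Br83} for such systems~\cite{Co92,Co95}. Grushkovskaya and Zuyev~\cite{GZ20} constructed oscillating controls that stabilize a prescribed part of the variables under a rank condition on the corresponding components of the Lie brackets. They applied these controls to leader following and indicated the general coordination problem under essentially nonlinear controllability conditions as the next step. Their feedback uses the full state, as do the later designs~\cite{ZG25,GHZ26}. In their application, each follower knows its own state and that of the leader. The present paper determines which distributions of sensors and actuators allow small-time stabilization at all.

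For linear systems, this question has a complete answer. Wang and Davison~\cite{WD73} showed that fixed modes are the obstruction for time-invariant controllers. With time-varying controllers, the stations can signal to each other through the plant~\cite{KHY78,AM81}. An obstruction then remains only if the transfer matrix from some group of stations to the other ones vanishes~\cite{Wi89,GA97}. For nonlinear systems, there are sufficient conditions based on bounds for the interconnections~\cite{Si91} and necessary conditions of a topological nature~\cite{Ma13}. We are not aware of a nonlinear counterpart of the linear criterion. The closest result is Coron's theorem for a single station~\cite{Co94}: an equilibrium that is continuously reachable in small time and satisfies an observability condition can be stabilized in small time by periodic dynamic output feedback.

The paper contains three results. Theorem~\ref{thm_main} is a necessary and sufficient condition for local small-time stabilization of analytic control-affine systems with any number of stations. It allows drift, unmeasured variables, and singular target sets. Theorem~\ref{thm_nonh} expresses the condition in terms of Lie brackets for driftless systems. Theorem~\ref{thm_form} characterizes the rigid formations that can be stabilized in this sense from directed range measurements. Earlier formation results concern, in particular, persistent graphs with relative position measurements~\cite{He07,Yu09} and infinitesimally rigid undirected frameworks with range measurements~\cite{SS18}.

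Two difficulties are absent from the linear theory. A station may be audible to another one only while a third one is moving, and that third station stays at rest until it notices something itself. Moreover, the resulting signaling graph depends on the unknown state and changes discontinuously with it, whereas the feedback has to be continuous. Our proof uses several known ideas: signaling through the plant~\cite{KHY78}, alternating observation with steering~\cite{Co94}, generic embeddings into $\R^{2n+1}$~\cite{Ae81}, and shifted grids~\cite{Ko57}. The patching argument in Lemma~\ref{lem_adapt} is in the spirit of Michael's finite-dimensional selection theorem~\cite{Mi56}. The results are stated in Section~2 and proved in Section~3. Section~4 contains examples.

{\it Basic notations.}

$\cN=\{1,\dots,N\}$ -- the set of stations; its subsets are called \emph{coalitions};

$\|\cdot\|$, $\|\cdot\|_1$ -- the Euclidean norm and the $L^1$ norm;

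$L_f\psi$ -- the derivative of a function $\psi$ along a vector field $f$;

$x(t;x^0,u)$ -- the solution with the control $u$ and the initial value $x(0)=x^0$;

the \emph{amplitude} of a control $u$ is $\max_k\operatorname{ess\,sup}_t|u_k(t)|$.

\section{Main Results}
\subsection{Problem statement}
Let $D\subseteq\R^n$ be open, and consider the system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{k=1}^m f_k(x)u_k,\qquad y^\ell=h^\ell(x),\quad \ell\in\cN,\quad x\in D.
\end{equation}
The vector fields $f_k$ and the vector functions $h^\ell$ are assumed to be \emph{real-analytic} throughout the paper. Each input $u_k$ belongs to one station $\ell(k)$, and station $\ell$ measures $y^\ell$. The aim is to bring $y=(y^1,\dots,y^N)$ to zero. In the usual setting of partial stabilization, $x=(y,z)$ and the $y^\ell$ are groups of coordinates. The variables $z$ are then measured by nobody.

For a coalition $I$, let $u^I$ be obtained from $u$ by setting the inputs of all stations outside $I$ to zero, and put $u^\ell=u^{\{\ell\}}$. We call $u$ an \emph{$I$-control} if $u=u^I$. For a possibly empty word $\omega=(k_1,\dots,k_s)$ in the letters $0,\dots,m$, put $L_\omega=L_{f_{k_1}}\cdots L_{f_{k_s}}$. We call $\omega$ an \emph{$I$-word} if $\ell(k_i)\in I$ whenever $k_i\ne0$. Define
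\begin{equation}\label{Z}
Z_I=\{x\in D:\ L_\omega h^j(x)=0\ \text{for all } j\notin I \text{ and all $I$-words }\omega\}.
\end{equation}
By Lemma~\ref{lem_an} below, $Z_I$ consists of the states from which the stations outside $I$, while at rest, measure zero whatever $I$ does. These sets are closed in $D$ and may be empty. Clearly,
\begin{equation}\label{cap}
Z_{\cN}=D,\qquad Z_I\cap Z_J\subseteq Z_{I\cap J}.
\end{equation}

The \emph{target} is the set $D^*=Z_\emptyset$ of states at which $y$ remains zero without control. We assume that $D^*\ne\emptyset$. If the set $\{y=0\}$ is invariant under $f_0$, in particular if $f_0=0$, then $D^*=\{y=0\}$. For a compact $K\subset D$, we write
$$
K[\delta]=\{x\in K:\dist(x,D^*)\le\delta\}.
$$

By a \emph{decentralized feedback} we mean a family of finite-dimensional controllers
\begin{equation}\label{fb}
u^\ell=v^\ell(t,y^\ell,w^\ell),\qquad \dot w^\ell=g^\ell(t,y^\ell,w^\ell),\qquad \ell\in\cN,
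\end{equation}
such that $v^\ell$ and $g^\ell$ are continuous, $v^\ell(t,0,0)=0$, $g^\ell(t,0,0)=0$, and the classical solutions of~\eqref{sys},~\eqref{fb} are unique in forward time. We put $w=(w^1,\dots,w^N)$.

\begin{definition}\label{def_stab}
System~\eqref{sys} is \emph{decentrally $y$-stabilizable in small time} if, for every compact $K\subset D$ and every sufficiently small $\eps>0$, there exist $\delta>0$ and an $\eps$-periodic decentralized feedback with $|u_k|\le\eps$ that have the following property. Every closed-loop solution with $t_0\in\R$, $x(t_0)\in K[\delta]$, and $\|w(t_0)\|\le\delta$ is defined on $[t_0,t_0+2\eps]$ and satisfies
$$
x(t_0+2\eps)\in D^*,\qquad w(t_0+2\eps)=0.
$$
We add the words \emph{near $x^*$} if this holds after replacing $D$ by some neighborhood of a point $x^*\in D^*$.
\end{definition}

\begin{remark}
This property includes partial stability in the sense of Lyapunov. Indeed, $y$, $w$, and $u$ vanish along the solutions that start in $D^*\times\{0\}$. In particular, they vanish after time $t_0+2\eps$ for as long as the solution exists. By continuous dependence, periodicity, and compactness, $\sup_{t\ge t_0}(\|y(t)\|+\|w(t)\|)$ tends to zero as $\delta\to0$, uniformly in the initial data. If $D^*=\{0\}$, the origin of the closed-loop system is locally finite-time stable.
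\end{remark}

\begin{problem}\label{prob}
Characterize the systems~\eqref{sys} that are decentrally $y$-stabilizable in small time.
\end{problem}

\subsection{Stabilizability criterion}
The next definition concerns open-loop controls that may depend on the whole initial state. It involves no information constraints.

\begin{definition}\label{def_self}
A coalition $I$ is \emph{self-sufficient} if, for every compact $K\subset D$ and every sufficiently small $\eps>0$, there exist $\delta>0$ and a continuous map
$$
Z_I\cap K[\delta]\ni x\mapsto u_x\in L^1([0,\eps];\R^m)
$$
such that $u_x$ is an $I$-control of amplitude at most $\eps$, $x(\eps;x,u_x)\in D^*$, and $u_x=0$ whenever $x\in D^*$.
\end{definition}

A coalition with $Z_I\cap D^*=\emptyset$ is trivially self-sufficient. Our main result solves Problem~\ref{prob}.

\begin{theorem}\label{thm_main}
The analytic system~\eqref{sys} is decentrally $y$-stabilizable in small time if and only if every coalition $I\subseteq\cN$ is self-sufficient. In this case, the feedback~\eqref{fb} can be chosen with $w^\ell\in\R^{2n+1}$ and with $v^\ell,g^\ell$ of class $C^\infty$ for $t\notin\eps\mathbb Z$.
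\end{theorem}

\begin{remark}
For $N=1$, the theorem says that continuous steering to $D^*$ with knowledge of the state is equivalent to stabilization with knowledge of $y$ only. This applies even if the state contains unknown constant parameters. For $D^*=\{0\}$, self-sufficiency of $\cN$ is a form of the continuous reachability used in~\cite{Co94,Co95}.
\end{remark}

\begin{remark}
Let $\dot x=Ax+Bu$, $y=Cx$ be an observable linear system, and let $J=\cN\setminus I$. Then $Z_I$ is empty unless $C^J(sE-A)^{-1}B^I\equiv0$, where $E$ is the identity matrix. In the latter case, $Z_I$ is the unobservable subspace of $(C^J,A)$, and $I$ is self-sufficient exactly when this subspace equals the controllable subspace of $(A,B^I)$. This is the type of obstruction known from the linear theory, cf.~\cite{KHY78,Wi89,GA97}.
\end{remark}

\subsection{Nonholonomic systems}
Let $f_0=0$ and $x^*\in D^*$. Denote by $\cL_I(x)$ the span at $x$ of the fields $f_k$ with $\ell(k)\in I$ and all their iterated Lie brackets. Consider the following condition.
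\begin{itemize}
\item[(R)] For every coalition $I$ with $x^*\in Z_I$, there is a smooth map $\varphi_I$ from a neighborhood of $x^*$ to some $\R^{r_I}$, $r_I\ge0$, such that $Z_I\cap\varphi_I^{-1}(0)=Z_I\cap D^*$ near $x^*$ and
\begin{equation}\label{rank}
d\varphi_I(x^*)\,\cL_I(x^*)=\R^{r_I}.
\end{equation}
\end{itemize}
The choice $\varphi_I=(h^\ell)_{\ell\in I}$ always has the required zero set. With this choice, \eqref{rank} is the rank condition of~\cite{GZ20} for the inputs and outputs of $I$, with brackets of any length.

\begin{theorem}\label{thm_nonh}
Let system~\eqref{sys} be analytic, $f_0=0$, and $x^*\in D^*$.
\begin{itemize}
\item[(a)] If {\rm(R)} holds, then the system is decentrally $y$-stabilizable in small time near $x^*$.
\item[(b)] If $x^*$ is an isolated point of $D^*$, then {\rm(R)} is also necessary. It is then equivalent to the following condition: every set $Z_I$ that contains $x^*$ is, near $x^*$, a submanifold of dimension $\dim\cL_I(x^*)$.
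\item[(c)] If $x^*$ is isolated in $D^*$, each $\cL_I$ has constant dimension near $x^*$, and {\rm(R)} fails, then no decentralized feedback, periodic or not, makes $(x^*,0)$ locally asymptotically stable.
\end{itemize}
\end{theorem}

\subsection{Formation control with range measurements}
Consider $N$ possibly different analytic agents
\begin{equation}\label{agents}
\dot x^\ell=\sum_{k=1}^{m_\ell}f^\ell_k(x^\ell)u^\ell_k,\qquad x^\ell=(p^\ell,z^\ell),\qquad \ell\in\cN,
\end{equation}
where $p^\ell\in\R^d$ is the position and $z^\ell$ contains the remaining variables, such as headings. Fix a state $x^*$ with positions $p_*^\ell$ and a directed graph with edge set $\mathcal E$. Agent $\ell$ measures only
\begin{equation}\label{range}
y^\ell=\big(\|p^\ell-p^j\|^2-\|p_*^\ell-p_*^j\|^2\big)_{j:\,(\ell,j)\in\mathcal E}.
\end{equation}

A set $J\subseteq\cN$ is \emph{closed} if $\ell\in J$ and $(\ell,j)\in\mathcal E$ imply $j\in J$. It is \emph{rigid} if every configuration $p^J=(p^j)_{j\in J}$ near $p_*^J$ that has the prescribed lengths on all edges within $J$ is the image of $p_*^J$ under an isometry of $\R^d$.

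\begin{theorem}\label{thm_form}
Assume that, for each $\ell$, the $p^\ell$-components of the fields $f^\ell_k$ and their iterated Lie brackets span $\R^d$ at $x^*$, and that $\cN$ is rigid. Then system~\eqref{agents},~\eqref{range} is decentrally $y$-stabilizable in small time near $x^*$ if and only if every closed set $J\subseteq\cN$ is rigid.
\end{theorem}

In particular, the criterion holds for every rigid formation with a strongly connected graph. Neither generic position nor infinitesimal rigidity is needed.

\section{Proofs of the Main Results}
Sufficiency in Theorem~\ref{thm_main} is proved in three steps. In Section~\ref{sec_learn}, we find functions of the state that a station can estimate almost instantly. In Section~\ref{sec_steer}, we construct approximate steering controls that depend only on these functions. In Section~\ref{sec_fb}, we fit infinitely many such maneuvers into one period.

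\subsection{Preliminaries and proof of necessity}\label{sec_pre}
For a compact $K\subset D$, let $K^+\subset D$ be a compact neighborhood of $K$, and let $\mu$ bound $\sum_{k=0}^m\|f_k\|$ on $K^+$. We work on time intervals so short that all solutions from $K$ with controls of amplitude at most~$1$ stay in $K^+$. We use three standard facts.
\begin{itemize}
\item These controls form a compact metrizable set in the weak-$*$ topology. The solution depends continuously on $(x^0,u)$ in this topology and is Lipschitz in $u$ for the $L^1$ norm, see~\cite{So98}.
\item For a differential equation with a continuous right-hand side, forward uniqueness implies continuous dependence on the initial data and on the right-hand side, see~\cite[Ch.~II]{Ha64}.
\item If $a,b\ge0$ are continuous on a compact space and $a=0$ implies $b=0$, then $b\le\varpi(a)$ for some \emph{modulus} $\varpi$. By this we mean a nondecreasing function with $\varpi(s)\to0$ as $s\to0$.
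\end{itemize}

\begin{lemma}\label{lem_an}
On any such time interval, the following holds for $x,x'\in K$.
\begin{itemize}
\item[(a)] We have $x\in Z_I$ if and only if every $I$-control gives $y^j\equiv0$ for all $j\notin I$. The set $Z_I$ is invariant under $I$-controls.
\item[(b)] If $L_\omega h^j(x)=L_\omega h^j(x')$ for all $I$-words $\omega$, then every $I$-control produces the same output $y^j$ from $x$ and from $x'$.
\item[(c)] Let $V\subseteq W$, and let $L_\omega h^j(x)=0$ for every $W$-word that is not a $V$-word. Then, for every $W$-control $u$, the controls $u$ and $u^V$ produce the same output $y^j$ from $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u$ take constant values $c^1,\dots,c^s$ on consecutive intervals of lengths $\tau_1,\dots,\tau_s$, and put $F_i=f_0+\sum_kc^i_kf_k$. The final value of an analytic function $\psi$ is analytic in $(\tau_1,\dots,\tau_s)$ on the simplex of admissible lengths. Its derivatives at zero are
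$$
L_{F_1}^{a_1}\cdots L_{F_s}^{a_s}\psi(x).
$$
Expand these expressions in words. Taking $\psi=h^j$ gives (b), (c), and the ``only if'' part of~(a). Taking $\psi=L_\omega h^j$ gives the invariance. These conclusions extend to measurable controls by $L^1$ approximation. For the ``if'' part, take all $a_i=1$ and compare the coefficients of the resulting polynomial in the $c^i_k$.
\end{proof}

The invariance is a local property in which the bound $1$ plays no role. It therefore holds for all locally bounded $I$-controls while the solution exists.

\medskip\noindent{\it Proof of necessity in Theorem~\ref{thm_main}.}
Take any decentralized feedback, $x(t_0)\in Z_I$, and $w(t_0)=0$. Set $u^j=0$ and $w^j=0$ for $j\notin I$, and take a maximal solution of the remaining equations. By Lemma~\ref{lem_an}(a), $y^j\equiv0$ for $j\notin I$. Hence this is a solution of the full closed-loop system. By uniqueness,
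\begin{equation}\label{silent}
\text{a closed-loop solution starting in $Z_I\times\{0\}$ is generated by an $I$-control.}
\end{equation}
Now use the feedback from Definition~\ref{def_stab} with period $\eps/2$. Let $u_x$ be the control that it generates on $[0,\eps]$ from $(x,0)$. This control depends continuously on $x$ and steers $x$ to $D^*$. By~\eqref{silent}, it is an $I$-control on $Z_I$ and vanishes on $D^*$.\qed

\subsection{Information available to a station}\label{sec_learn}
A \emph{protocol} consists of instants $0=t_0<\dots<t_p$ and continuous functions $c^\ell_i$ with $c^\ell_i(0)=0$. On $[t_i,t_{i+1})$, station $\ell$ applies the constant control
$$
c_i^\ell\big(y^\ell(t_0),\dots,y^\ell(t_i)\big).
$$
It is an \emph{$\eta$-protocol} if $t_p\le\eta$ and the components of all $c^\ell_i$ are bounded by $\eta$.

Let $\cA_\ell$ be the set of continuous functions $a:D\to\R$ with the following property. For every compact $K\subset D$ and every small $\eta>0$, there are an $\eta$-protocol and a continuous function $b$ with $b(0)=0$ such that
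$$
\big|b\big(y^\ell(t_0),\dots,y^\ell(t_p)\big)-a(x(0))\big|\le\eta\qquad\text{for all }x(0)\in K.
$$
An $\eta$-protocol moves the state by at most $\mu\eta$. Thus, using protocols designed for $K^+$, one or several stations can estimate finitely many such functions one after another. As $\eta\to0$, all the estimates converge uniformly on $K$ to the values at the initial state. In particular, $\cA_\ell$ is an algebra.

\begin{lemma}\label{lem_rule}
Let $\psi$ be a component of $h^j$ and $\omega=(k_1,\dots,k_s)$. Let $a_i\in\cA_{\ell(k_i)}$ if $k_i\neq0$, and $a_i=1$ if $k_i=0$. Then
$$
a_1\cdots a_s\,L_\omega\psi\in\cA_j.
$$
\end{lemma}

\begin{proof}
Fix $A\ge1$ and consider parameters $\alpha\in[-A,A]^s$ with $\alpha_i=1$ whenever $k_i=0$. A \emph{probe} is a control on a fixed partition which, on each subinterval, either vanishes or has a single component $u_{k_i}=\kappa\alpha_i$. Here $i$ and $\kappa$ depend only on the subinterval. We claim that, for every compact $K$ and small $\eta>0$, there are a probe of duration and amplitude at most $\eta$ and constants $b_r$ such that
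\begin{equation}\label{probe}
\Big|\sum_r b_r\psi(x(t_r))-\alpha_1\cdots\alpha_sL_\omega\psi(x(0))\Big|\le\eta
\end{equation}
for all $x(0)\in K$ and all $\alpha$.

For $s=0$, one sample suffices. For $s\ge1$, put $\omega'=(k_2,\dots,k_s)$, $\Psi=\alpha_2\cdots\alpha_sL_{\omega'}\psi$, and $\kappa=\eta/A$. Let $x'$ be reached from $x$ in time $\theta$ with zero control. If $k_1\ne0$, let $x''$ be reached from $x'$ in time $\theta$ with $u_{k_1}=\kappa\alpha_1$ and the other inputs zero. As $\theta\to0$,
$$
\frac{\Psi(x')-\Psi(x)}{\theta}\to L_{f_0}\Psi(x),\qquad
\frac{\Psi(x'')-2\Psi(x')+\Psi(x)}{\kappa\theta}\to\alpha_1L_{f_{k_1}}\Psi(x)
$$
uniformly in $x\in K$ and $\alpha$. We use the first quotient if $k_1=0$ and the second one otherwise. Fix $\theta<\eta/3$ for which its error is below $\eta/2$. Before, between, and after these motions, insert the probe for $\omega'$ designed for $K^+$ with accuracy $\eta'$. As $\eta'\to0$, the resulting estimates converge uniformly to the values of $\Psi$ in the quotient. This proves~\eqref{probe} by induction.

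Now take $A>\max_i\max_{K^+}|a_i|$. Let the stations $\ell(k_i)$ first estimate the $a_i$, and then run the probe with these estimates, truncated to $[-A,A]$, in place of the $\alpha_i$. This is a protocol, and the sum in~\eqref{probe} is the required estimate for station $j$.
\end{proof}

Write $x\sim_\ell x'$ if $a(x)=a(x')$ for all $a\in\cA_\ell$, and put
$$
W(x)=\{\ell\in\cN:\ a(x)\ne0\text{ for some }a\in\cA_\ell\}.
$$
Define a directed graph with vertex set $W(x)$ as follows. It has an edge $i\to j$ if $L_\omega h^j(x)\neq0$ for some $W(x)$-word $\omega$ that contains a letter belonging to station $i$. For $\ell\in W(x)$, let $U^\ell(x)$ consist of $\ell$ and all vertices from which $\ell$ can be reached. Let $C^\ell(x)\subseteq U^\ell(x)$ be the strongly connected component of $\ell$. For $\ell\notin W(x)$, both sets are empty.

\begin{lemma}\label{lem_graph}
\begin{itemize}
\item[(a)] We have $x\in Z_{W(x)}$. The vertices and edges present at $x$ are present at all nearby points.
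\item[(b)] Let $x\sim_\ell x'$ and $U=U^\ell(x)$. Then $U^\ell(x')=U$ and $x\sim_i x'$ for all $i\in U$. Moreover, $L_\omega h^j(x)=L_\omega h^j(x')$ for all $j\in U$ and all $U$-words $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
For a $W(x)$-word $\omega$, the factors in Lemma~\ref{lem_rule} can be chosen nonzero at $x$. Hence $L_\omega h^j(x)\ne0$ implies $j\in W(x)$, so that $x\in Z_{W(x)}$. The rest of (a) follows by continuity.

Let $x\sim_jx'$ and $i\to j$ at $x$. Choose a function $b=a_1\cdots a_sL_\omega\psi\in\cA_j$ with $b(x)\ne0$, where $\omega$ contains a letter of $i$. Then $b(x')=b(x)\neq0$. Thus all its factors are nonzero at $x'$, and $i\to j$ at $x'$ as well. Any $a\in\cA_i$ can be absorbed into the factor belonging to $i$, so $ab\in\cA_j$. Consequently $a(x)=a(x')$, that is, $x\sim_ix'$.

Following paths backwards from $\ell$, and then exchanging $x$ and $x'$, we obtain the first two assertions of (b). For the last one, choose the factors in Lemma~\ref{lem_rule} nonzero at $x$. They have the same values at $x$ and $x'$ and can be cancelled.
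\end{proof}

\subsection{Steering with the available information}\label{sec_steer}
In this subsection and the next one, all coalitions are self-sufficient. A \emph{law} is a map $x\mapsto u_x$ that is continuous for the $L^1$ norm.

We shall concatenate a fixed finite number of stages. For stage $i$ and arbitrarily small $\eps_i$, there will be a law of duration and amplitude at most $\eps_i$, defined on $K^+[\delta_i]$ or on its intersection with some $Z_I$. We choose these laws from the last stage to the first, and then $\delta>0$, so that
\begin{equation}\label{stages}
\sum_i\eps_i\le\eps/2,\qquad \delta+\mu(\eps_1+\dots+\eps_{i-1})\le\delta_i\quad\text{for all }i.
\end{equation}
Then \emph{every} solution from $K[\delta]$ with a control of amplitude at most $1$ lies in $K^+[\delta_i]$ at the start of stage $i$.

\begin{lemma}\label{lem_comp}
For every compact $K\subset D$ and small $\eps>0$, there are $\delta>0$ and a law $\sigma$ on $K[\delta]$, of duration and amplitude at most $\eps$, that steers $K[\delta]$ to $D^*$ and is such that $\sigma(x)$ is a $J$-control whenever $x\in Z_J$.
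\end{lemma}

\begin{proof}
List the coalitions in order of nondecreasing cardinality. Assign to each of them one stage with its law from Definition~\ref{def_self}, subject to~\eqref{stages}. We construct $\sigma$ stage by stage. At each step, it will be a $J$-control on $Z_J$ for every $J$, and it will steer $Z_J\cap K[\delta]$ to $D^*$ for every $J$ already treated.

Let $I$ be the next coalition, and let $P(x)$ be the state reached so far. If $x\in Z_I$, then $P(x)\in Z_I$, and we prescribe the law of $I$ evaluated at $P(x)$. On every $Z_J$ with $I\not\subseteq J$, we prescribe zero. These prescriptions agree. Indeed, by~\eqref{cap}, a point of $Z_I\cap Z_J$ lies in $Z_{I\cap J}$, and $I\cap J$ has been treated, so $P(x)\in D^*$.

By Dugundji's theorem~\cite{Du51}, a continuous map from a closed subset of a metric space to a convex subset of a normed space has a continuous extension with values in the same convex set. Thus our prescription extends to $K[\delta]$ with values in the $I$-controls of amplitude at most $\eps$. The new piece is a $J$-control if $I\subseteq J$, and it vanishes on $Z_J$ otherwise. In particular, it vanishes on the sets treated earlier. Both properties are therefore preserved. The last coalition is $\cN$, and $Z_\cN=D$.
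\end{proof}

We call a law \emph{adapted} if, for every $\ell$,
$$
u_x^\ell=u_{x'}^\ell\ \text{ whenever }x\sim_\ell x',\qquad u^\ell_x=0\ \text{ whenever }\ell\notin W(x).
$$
The following lemma is the main step. It is essential that $\delta$ does not depend on $\rho$.

\begin{lemma}\label{lem_adapt}
For every compact $K\subset D$ and small $\eps>0$, there is a $\delta>0$ with the following property. For every $\rho>0$, there is an adapted law on $K[\delta]$ that has amplitude at most $\eps$, vanishes on $[\eps/2,\eps]$, and satisfies $\dist(x(\eps;x,u_x),D^*)<\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: ordering.} Number the pairs $(C,U)$ with $\emptyset\neq C\subseteq U\subseteq\cN$ by $1,\dots,\nu^*$, so that $(|U|,|C|)$ is lexicographically nondecreasing. Let $\nu^\ell(x)$ be the number of $(C^\ell(x),U^\ell(x))$, and put $\nu^\ell(x)=0$ if $\ell\notin W(x)$. Enlarging one or both sets of a pair increases its number. Hence $\nu^\ell$ is lower semicontinuous by Lemma~\ref{lem_graph}(a). Also,
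\begin{equation}\label{order}
\nu^i(x)=\nu^\ell(x)\ \text{ for } i\in C^\ell(x),\qquad
\nu^i(x)<\nu^\ell(x)\ \text{ for } i\in U^\ell(x)\setminus C^\ell(x).
\end{equation}

Take $\nu^*$ consecutive groups of $n+1$ stages. Equip each stage $i$ with a law $\sigma_i$ given by Lemma~\ref{lem_comp} for $K^+$, subject to~\eqref{stages}. This fixes $\delta$ and $Q=K[\delta]$. Let $t_i$ be the initial time of stage $i$. We shift $\sigma_i(\xi)$ to the interval of this stage and extend it by zero to $[0,\eps]$.

\emph{Step 2: uniform estimates.} Define the residuals
$$
e_j(x,u)=\max_{\eps/2\le t\le\eps}\|h^j(x(t;x,u))\|,\qquad e_V=\max_{j\in V}e_j,\qquad e_\emptyset=0.
$$
They are Lipschitz in $u$ for the $L^1$ norm, with a constant $c$. For $V\subseteq W$, let $F_{V,W}$ be the compact set of points $x\in Q\cap Z_W$ such that $L_\omega h^j(x)=0$ for all $j\in V$ and all $W$-words that are not $V$-words. If $V\subseteq W(x)$ and no edge at $x$ enters $V$ from outside, then $x\in F_{V,W(x)}$. By Lemma~\ref{lem_an}(c),
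\begin{equation}\label{auto}
e_j(x,u)=e_j(x,u^V)\qquad\text{for $x\in F_{V,W}$, $j\in V$, and $W$-controls $u$.}
\end{equation}

We claim that there is a modulus $\varpi$ such that
\begin{equation}\label{small}
\big\|\sigma_i\big(x(t_i;x,v)\big)^V\big\|_1\le\varpi\big(e_V(x,v)\big)
\end{equation}
for all $i$, all $V\subseteq W$, all $x\in F_{V,W}$, and all $W$-controls $v$ that vanish after $t_i$. By compactness, it suffices to show that the left-hand side is zero when $e_V(x,v)=0$. In that case, analyticity of the free motion gives $y^j\equiv0$ on $[t_i,\eps]$ for $j\in V$. By Lemma~\ref{lem_an}(c), this remains true if any $(W\setminus V)$-control is applied after $t_i$. The outputs outside $W$ also vanish, because $x\in Z_W$. Hence $x(t_i;x,v)\in Z_{W\setminus V}$ by Lemma~\ref{lem_an}(a). At this point $\sigma_i$ is a $(W\setminus V)$-control, which proves~\eqref{small}.

We now prove the following assertion by induction on $\nu$.
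\begin{itemize}
\item[(H$_\nu$)] For every $\eta>0$, there is an adapted law on $Q$, of amplitude at most $\eps$ and supported in the first $\nu$ groups of stages, such that $e_\ell(x,u_x)<\eta$ whenever $\nu^\ell(x)\le\nu$.
\end{itemize}
For any adapted law, $u_x$ is a $W(x)$-control and $x\in Z_{W(x)}$. Thus $e_\ell(x,u_x)=0$ for $\ell\notin W(x)$, and the zero law satisfies (H$_0$). Let $(C,U)$ have number $\nu\ge1$, and take a law satisfying (H$_{\nu-1}$) with tolerance $\eta$. We extend it to group $\nu$.

\emph{Step 3: a cut-off function.} Put
$$
\begin{aligned}
X&=\{x\in Q:\ \nu^\ell(x)=\nu\text{ for some }\ell\},\\
G&=\{x\in Q:\ U\subseteq U^\ell(x)\text{ for all }\ell\in C\}.
\end{aligned}
$$
For $x\in X$, the stations with $\nu^\ell(x)=\nu$ are exactly those of $C$. The set $G$ is open in $Q$ and contains $X$. By Lemma~\ref{lem_graph}(b), $G$ is a union of $\sim_\ell$-classes for each $\ell\in C$, and these equivalence relations coincide on $G$.

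Let $x\in\overline X\setminus X$. By~\eqref{order} and lower semicontinuity, $\nu^j(x)\le\nu$ for all $j\in U$. Equality is excluded because $x\notin X$. Hence $e_U(x,u_x)<\eta$. It follows that
$$
X'=\{x\in\overline X:\ e_U(x,u_x)\ge\eta\}
$$
is a compact subset of $X$. Apply Urysohn's lemma in the compact Hausdorff space $Q/\!\sim_\ell$ for one $\ell\in C$. We obtain a continuous function $\chi:Q\to[0,1]$ that equals $1$ on $X'$, vanishes outside $G$, and is constant on $\sim_\ell$-classes. By the properties of $G$, the latter then holds for every $\ell\in C$.

\emph{Step 4: representatives.} There are $\gamma>0$ and a finite list $\beta=(\beta_1,\dots,\beta_M)$ of components of the functions $L_\omega h^j$, with $j\in U$ and $\omega$ a $U$-word, such that
\begin{equation}\label{close}
\max_r|\beta_r(x)-\beta_r(x')|\le\gamma\quad\Longrightarrow\quad |e_j(x,v)-e_j(x',v)|\le\eta
\end{equation}
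for all $x,x'\in Q$, all $j\in U$, and all $U$-controls $v$. Otherwise, a limit of counterexamples with longer lists and $\gamma\to0$ would contradict Lemma~\ref{lem_an}(b).

Consider $n+1$ grids in $\R^M$, with walls
$$
\Gamma_s=\{\zeta\in\R^M:\ \zeta_r\in c_{s,r}+\gamma\mathbb Z\text{ for some }r\},\qquad s=0,\dots,n.
$$
Each map $(\beta_{r_0},\dots,\beta_{r_n}):D\to\R^{n+1}$ is smooth, so its image has measure zero. Therefore, for almost all shifts $c_{s,r}$, no point of $\beta(Q)$ belongs to all the $\Gamma_s$. Fix such shifts and put
$$
\lambda_s(x)=\min\{1,\Lambda\dist(\beta(x),\Gamma_s)\}.
$$
For large $\Lambda$, we have $\max_s\lambda_s=1$ on $Q$.

For each open cell of grid $s$ that meets $\beta(X)$, choose one point of $X$ whose image lies in that cell. If $x\in Q$ and $\beta(x)$ lies in such a cell, denote the chosen point by $\hat x_s(x)$.

\emph{Step 5: the new controls.} We fill the stages $s=0,\dots,n$ of group $\nu$ successively. Let $i$ be the overall index of the current stage. Let $v=u_x^U$ be the $U$-part of the control constructed so far. During this stage, apply
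\begin{equation}\label{new}
\chi(x)\lambda_s(x)\,\sigma_i(\xi)^C,\qquad\text{where }\ \xi=x\big(t_i;\hat x_s(x),v\big).
\end{equation}
If $\hat x_s(x)$ is undefined, apply zero. Thus the stations of $C$ simulate the motion of a common representative and apply their share of the control that would steer it to the target.

The control~\eqref{new} is continuous in $x$ within each cell, and $\lambda_s$ vanishes on the walls. Hence it defines a law. To check that it is adapted, let $\ell\in C$. If $x\in G$ and $x\sim_\ell x'$, then $\chi$, $\beta$, and $v$ agree at $x$ and $x'$ by Lemma~\ref{lem_graph}(b). Outside $G$, in particular where $\ell\notin W(x)$, the control is zero.

Suppose that $0<\nu^\ell(x)<\nu$. A station $j$ can act in~\eqref{new} only if $j\in C$ and $x\in G$. This implies $C\subseteq C^j(x)$ and $U\subseteq U^j(x)$, and hence $\nu^j(x)\ge\nu$. By~\eqref{order}, no station of $U^\ell(x)$ acts. Thus, by~\eqref{auto}, the residual $e_\ell(x,u_x)$ does not change and stays below $\eta$.

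\emph{Step 6: the residual on $X$.} Let $x\in X$. Denote by $E$ and $E'$ the values of $e_U(x,u_x)$ before and after adding~\eqref{new}. If $\lambda_s(x)=0$, then $E'=E$. Otherwise, $\hat x=\hat x_s(x)$ is defined. Put $W=W(\hat x)$. At points of $X$, no edge enters $U$ or $U\setminus C$ from outside. Therefore
$$
x\in F_{U,W(x)},\qquad \hat x\in F_{U,W}\cap F_{U\setminus C,W}.
$$
By~\eqref{auto} and~\eqref{close}, $e_U(\hat x,v)\le E+\eta$. Estimate~\eqref{small} with $V=U$ now gives
\begin{equation}\label{harmless}
E'\le E+c\,\varpi(E+\eta).
\end{equation}

Suppose, in addition, that $\chi(x)\lambda_s(x)=1$. Since $\xi\in Z_W$, the control $\sigma_i(\xi)$ is a $W$-control. It steers $\xi$ to $D^*$, so~\eqref{auto} yields
$$
e_U\big(\hat x,v+\sigma_i(\xi)^U\big)=e_U\big(\hat x,v+\sigma_i(\xi)\big)=0.
$$
By~\eqref{order} and Step~5, the residuals of $U\setminus C$ at $x$ are below $\eta$. Hence $e_{U\setminus C}(\hat x,v)\le2\eta$, and~\eqref{small} gives $\|\sigma_i(\xi)^{U\setminus C}\|_1\le\varpi(2\eta)$. Removing this part of the control, and then returning from $\hat x$ to $x$ by~\eqref{close}, we get
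\begin{equation}\label{success}
E'\le c\,\varpi(2\eta)+\eta.
\end{equation}

If $x\in X\setminus X'$, the residual $e_U$ is below $\eta$ at the beginning of the group. If $x\in X'$, then~\eqref{success} holds at some stage of the group. In both cases, at most $n+1$ further applications of~\eqref{harmless} give a final bound that tends to zero with $\eta$. This bound involves only $\eta$, $n$, $c$, and $\varpi$, and the last three were fixed before the induction. This proves (H$_\nu$).

Finally, $e_\cN(x,u)=0$ implies $x(\eps;x,u)\in D^*$ for controls that vanish on $[\eps/2,\eps]$. By compactness, (H$_{\nu^*}$) with a sufficiently small $\eta$ proves the lemma.
\end{proof}

\subsection{Construction of the feedback}\label{sec_fb}
\begin{lemma}\label{lem_real}
Let $K$, $\eps$, $\delta$ be as in Lemma~\ref{lem_adapt}, and let $\rho>0$. There are $\theta>0$ and smooth controllers
\begin{equation}\label{filter}
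\dot w^\ell=M^\ell(t)y^\ell,\qquad u^\ell=v^\ell(t,w^\ell),\qquad w^\ell\in\R^{2n+1},
\end{equation}
with the following properties. The functions $M^\ell,v^\ell$ vanish for $t$ outside a compact subset of $(0,\eps/2)$, and $\|M^\ell\|\le\eps$, $|u_k|\le\eps$, $v^\ell(t,0)=0$. If $x(0)\in K[\delta]$ and $\|w^\ell(0)\|\le\theta$ for all $\ell$, then
$$
\dist(x(\eps),D^*)<\rho,\qquad\|w^\ell(\eps/2)\|\le\eps^2/8.
$$
\end{lemma}

\begin{proof}
We start with the law from Lemma~\ref{lem_adapt} and make several approximations. Each is uniform on the compact set $Q=K[\delta]$ and can thus be made to preserve the strict inequality $\dist(x(\eps),D^*)<\rho$.

First, replace $u_x$ by its averages over a fine partition of $[0,\eps/2]$. The $L^1$ error is uniformly small, because $\{u_x:x\in Q\}$ is compact. The averages for station $\ell$ are continuous functions on $Q$. They are constant on $\sim_\ell$-classes and vanish on the common zero set of $\cA_\ell$. By the Stone--Weierstrass theorem, they are uniform limits on $Q$ of elements of $\cA_\ell$. Let the stations estimate these finitely many elements during a very short initial interval. On the rest of $[0,\eps/2]$, let them apply the estimates, truncated to $[-\eps,\eps]$. This gives a protocol, with instants $t_i$ and functions $c_i^\ell$, whose control is close to $u_x$ in $L^1$.

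By mollifying and cutting off near zero, we may assume that the $c^\ell_i$ are smooth. The histories $Y_i^\ell=(y^\ell(t_0),\dots,y^\ell(t_i))$ are then smooth functions of the initial state near $Q$. For almost all matrices $M^\ell_0,M^\ell_1,\dots$ with $2n+1$ rows, each of the maps
$$
Y^\ell_i\mapsto w_i^\ell=\sum_{r\le i}M^\ell_ry^\ell(t_r)
$$
is injective on $Y^\ell_i(Q)\cup\{0\}$. Indeed, the nonzero differences of points of this set lie in two smooth families with at most $2n$ parameters. Annihilating one such difference imposes $2n+1$ independent linear conditions on the matrices. Hence the exceptional matrices lie in smooth images of manifolds of smaller dimension.

On the histories that occur, $c^\ell_i$ is therefore a continuous function of $w_i^\ell$ that vanishes at zero. Extend this function to $\R^{2n+1}$ and approximate it by a smooth function $\tilde c^\ell_i$ with the same bound and $\tilde c_i^\ell(0)=0$. On $[t_i,t_{i+1}]$, put
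$$
M^\ell(t)=b_i(t)M^\ell_i,\qquad v^\ell(t,w^\ell)=\phi_i(t)\tilde c^\ell_i(w^\ell).
$$
Here $b_i\ge0$ is smooth, has integral $1$, and is supported in $(t_i,t_i+\tau)$. The smooth function $\phi_i$ takes values in $[0,1]$, is supported in $(t_i+\tau,t_{i+1})$, and equals $1$ on $[t_i+2\tau,t_{i+1}-\tau]$. As $\tau\to0$ and $w(0)\to0$, induction on $i$ shows that $x(t_i)$ and $w^\ell(t_i+\tau)$ converge, uniformly on $Q$, to their values in the sampled scheme. Fix $\tau$ and $\theta$ small enough.

Finally, rescale $w$, $M^\ell$, and $\theta$ by a small positive factor, and compensate for this in the argument of $v^\ell$. This gives the bounds on $M^\ell$ and $w^\ell$ without changing $x(t)$.
\end{proof}

\noindent{\it Proof of sufficiency in Theorem~\ref{thm_main}.}
Take $\eps$ so small that solutions from $K$ stay in $K^+$ for time $2\eps$, and that Lemma~\ref{lem_adapt} applies to $K^+$ and all $\eps_i=2^{-i}\eps$, $i\ge1$. Let $\delta_i$ be the resulting numbers, decreased so that $\delta_i\to0$. Apply Lemma~\ref{lem_real} with $K^+$, $\eps_i$, $\delta_i$, and $\rho=\delta_{i+1}$. Decrease the resulting numbers $\theta_i$ so that $\theta_i\to0$.

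Divide $[0,\eps)$ into consecutive intervals of lengths $\eps_1,\eps_2,\dots$. On the first half of interval $i$, use the corresponding controllers~\eqref{filter}. On the second half, put
$$
u=0,\qquad \dot w^\ell=-\kappa_i(t)\frac{w^\ell}{\sqrt{\|w^\ell\|^2+\theta_{i+1}^2}}.
$$
Here $\kappa_i$ is smooth and supported in the interior of this half, $0\le\kappa_i\le\eps_i$, and $\int\kappa_i\,dt=\eps_i^2/4$. While $\|w^\ell\|\ge\theta_{i+1}$, this norm decreases at a rate of at least $\kappa_i/\sqrt2$. Hence a value not exceeding $\eps_i^2/8$ is reduced to at most $\theta_{i+1}$.

Extend the feedback $\eps$-periodically. It vanishes at $(y^\ell,w^\ell)=0$ and is smooth for $t\in[0,\eps)$. On interval $i$, we have $|u_k|\le\eps_i$ and $\|g^\ell\|\le\eps_i(1+\|y^\ell\|)$. Therefore the feedback is also continuous at the instants $\eps\mathbb Z$. Solutions are unique in forward time on $[0,\eps)$ by smoothness, and their values at $\eps$ are determined by continuity.

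Consider a solution that stays in $K^+$ and satisfies $x\in K^+[\delta_1]$ and $\|w^\ell\|\le\theta_1$ at the beginning of a period. By induction, $x\in K^+[\delta_i]$ and $\|w^\ell\|\le\theta_i$ at the beginning of interval $i$. So the solution belongs to $D^*\times\{0\}$ at the end of the period.

It remains to allow any initial time, and we may assume that $t_0\in[0,\eps]$. Solutions starting in $(K\cap D^*)\times\{0\}$ remain in $D^*\times\{0\}$. By continuous dependence and compactness, there is a $\delta>0$ such that every solution with $x(t_0)\in K[\delta]$ and $\|w(t_0)\|\le\delta$ satisfies the above conditions at time $\eps$. It reaches $D^*\times\{0\}$ by time $2\eps$ and stays there.\qed

\subsection{Proofs of Theorems~\ref{thm_nonh} and~\ref{thm_form}}
\noindent{\it Proof of Theorem~\ref{thm_nonh}.}
(a) Shrink $D$ so that it misses every $Z_I$ that does not contain $x^*$. For any other coalition, choose iterated brackets $b_1,\dots,b_{r}$ of its fields whose images under $d\varphi_I(x^*)$ form a basis of $\R^{r}$, $r=r_I$.

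We use the standard construction from the proof of the Chow--Rashevskii theorem. If $b_i$ has length $q$, a suitable composition of flows of the fields $\pm f_k$ of the coalition, each for time $t$, has the form $x+t^qb_i(x)+t^{q+1}R(t,x)$ with $R$ smooth. The same holds for $-b_i$. Taking $t=|s|^{1/q}$ and choosing the composition according to the sign of $s$, we obtain a $C^1$ map $\Phi_i(s,x)$ with
$$
\Phi_i(0,x)=x,\qquad \partial_s\Phi_i(0,x)=b_i(x).
$$
By the implicit function theorem, the equation
$$
\varphi_I\big(\Phi_r(s_r,\cdot)\circ\dots\circ\Phi_1(s_1,\cdot)(x)\big)=0
$$
has a continuous solution $s(x)$ near $x^*$, and $s(x)=0$ when $\varphi_I(x)=0$.

Shrink $D$ so that this solution is defined on $D$ and the identity of zero sets in (R) holds in $D$. Since $f_0=0$, the composition is realized in time $\eps$ by an $I$-control that is piecewise constant on a fixed partition. Its values are continuous in $s(x)$ and vanish when $s(x)=0$. On $Z_I\cap K[\delta]$, its amplitude is at most $\eps$ for small $\delta$, and its endpoint lies in $Z_I\cap\varphi_I^{-1}(0)\subseteq D^*$. Hence $I$ is self-sufficient, and Theorem~\ref{thm_main} applies.

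(b) By Nagano's theorem~\cite{Na66}, a Lie algebra of analytic vector fields has an integral manifold through every point. Let $M_I$ be a small embedded piece of the integral manifold of $\cL_I$ through $x^*$. If $x^*\in Z_I$, then $M_I\subseteq Z_I$ near $x^*$, by invariance and the Chow--Rashevskii theorem on $M_I$. The condition in (b) thus means that $Z_I=M_I$ near $x^*$. It implies (R): take for $\varphi_I(x)$ the orthogonal projection of $x-x^*$ onto $\cL_I(x^*)$.

By (a), condition (R) implies stabilizability. In turn, stabilizability implies by Theorem~\ref{thm_main} that all points of $Z_I$ close to $x^*$ can be steered to $x^*$ by short $I$-controls of small amplitude. Reversing these controls shows that the points belong to $M_I$. This proves all the equivalences.

(c) By (b), for some $I$ there are points $x^0\in Z_I\setminus M_I$ arbitrarily close to $x^*$. By~\eqref{silent}, the closed-loop solution from $(x^0,0)$ is tangent to $\cL_I$. If the equilibrium is stable, this solution stays in a Frobenius chart of $\cL_I$. It then stays in the slice through $x^0$ and cannot converge to $x^*$.\qed

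\medskip\noindent{\it Proof of Theorem~\ref{thm_form}.}
Let $J=\cN\setminus I$. If $J$ is not closed, some agent of $J$ measures its distance to an agent $i\in I$. By the rank assumption and the maps $\Phi_i$ above, $I$-controls move $p^i$ over an open set while $p^J$ stays fixed. Hence $x^*\notin Z_I$. If $J$ is closed, its outputs depend only on $p^J$, so
$$
Z_I=\{x:\ y^j=0\text{ for all }j\in J\}.
$$

Let $\mathcal M_J$ be the orbit of $p_*^J$ under the isometry group of $\R^d$, understood as a point if $J=\emptyset$. It is an embedded submanifold, since the action is proper for $J\neq\emptyset$. The projection $\mathcal M_\cN\to\mathcal M_J$ is an equivariant map between orbits and hence a submersion. Since $\cN$ is rigid, $D^*=\{x:p\in\mathcal M_\cN\}$ near $x^*$.

If $J$ is closed and rigid, then $Z_I=\{x:p^J\in\mathcal M_J\}$ near $x^*$. Take a vector tangent to $Z_I$ at $x^*$. Subtract a vector tangent to $D^*$ with the same $p^J$-component, and then a vector of $\cL_I(x^*)$ that removes the remaining $p^I$-component. The remainder has only $z$-components and is tangent to $D^*$. Thus
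$$
T_{x^*}Z_I=T_{x^*}D^*+\cL_I(x^*).
$$
So~\eqref{rank} holds if $\varphi_I$ consists of local defining functions of $D^*$ in $Z_I$. Sufficiency now follows from Theorem~\ref{thm_nonh}(a).

If $J$ is closed and not rigid, then $Z_I$ contains points arbitrarily close to $x^*$ with $p^J\notin\mathcal M_J$. Since $I$-controls do not change $p^J$, they cannot steer these points to the part of $D^*$ near $x^*$. Thus $I$ is not self-sufficient in any neighborhood of $x^*$.\qed

\section{Examples}
\subsection{A rolling disc with two controllers}
Consider the rolling disc from~\cite{GZ20},
$$
\dot x_1=u_1\cos x_3,\quad \dot x_2=u_1\sin x_3,\quad \dot x_3=u_2,\quad \dot x_4=u_1,\qquad |x_3|<\pi/2.
$$
Station~1 drives and station~2 steers. The variables $x_1,x_2,x_3$ are to be stabilized, and $x_4$ is not measured.

For the natural assignment $y^1=x_1$, $y^2=(x_2,x_3)$, we have $Z_{\{2\}}=\{x_1=0\}$. Steering alone does not change $x_2$. By~\eqref{silent}, no decentralized feedback removes a purely lateral error.

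Now give the heading sensor to the other station, so that $y^1=(x_1,x_3)$ and $y^2=x_2$. Then $Z_{\{2\}}=\emptyset$ and $Z_{\{1\}}=\{x_2=x_3=0\}$. Condition (R) holds with $\varphi_{\{1\}}=x_1$ and $\varphi_{\cN}=(x_1,x_2,x_3)$. Thus the same three sensors allow stabilization in small time near every point of $D^*$.

\subsection{Joint signaling and the role of memory}
Let $\dot x_\ell=u_\ell$ for three stations, with
$$
y^1=(x_1,x_3),\qquad y^2=(x_2,x_3),\qquad y^3=x_1x_2.
$$
Only station~3 can correct $x_3$, and it does not measure this variable. From a state $(0,0,x_3)$, neither of the other stations can affect $y^3$ alone. Together they can, since $L_{f_1}L_{f_2}h^3=1$. Apart from $Z_\emptyset$ and $Z_\cN$, the only nonempty sets~\eqref{Z} are $Z_{\{1\}}$ and $Z_{\{2\}}$, which are the first two coordinate axes. By Theorem~\ref{thm_nonh}(b), the system is stabilizable, although its linearization is not. If $y^2$ is replaced by $x_2$, then $Z_{\{1\}}=\{x_2=0\}$, and asymptotic stabilization becomes impossible by Theorem~\ref{thm_nonh}(c).

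The variables $w^\ell$ cannot be omitted from Theorem~\ref{thm_main}. The system $\dot x_1=u_1$, $\dot x_2=u_2$ with $y^1=x_2$, $y^2=x_1$ satisfies (R). Without memory, its closed loop is
$$
\dot x_1=v^1(t,x_2),\qquad\dot x_2=v^2(t,x_1).
$$
Smoothing $v^1$ and $v^2$ shows that the flow is a locally uniform limit of area-preserving maps. Hence it cannot send a neighborhood of the origin to a point.

\subsection{A formation that is not persistent}
Take five unicycles in the plane with
$$
\mathcal E=\{(1,2),(2,3),(3,4),(4,5),(5,1),(5,2),(5,3)\}.
$$
Assume that the triangles with vertices $\{1,2,5\}$, $\{2,3,5\}$, and $\{3,4,5\}$ are nondegenerate. The formation is rigid and the graph is strongly connected. By Theorem~\ref{thm_form}, its shape is locally stabilizable in small time from the seven distances, without measuring any heading or bearing. On the other hand, the graph is minimally rigid and agent~5 is responsible for three distances. It is therefore not persistent in the sense of~\cite{He07}. Thus persistence is not necessary for stabilization by dynamic time-periodic feedback.

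\section{Conclusions}
For analytic control-affine systems, local decentralized stabilization in small time has only one obstruction: a coalition that cannot be noticed by the other stations and cannot continuously steer the state to the target without them. For driftless systems with a point target, this obstruction is described completely by Lie derivatives and Lie brackets.

The construction is local near the target, uses an exact model and a common clock, and gives no estimates of the gains or of the domain of attraction. It is an existence result and does not replace explicit designs such as~\cite{GZ20}. We have not treated global stabilization, stations without a common clock, or asymptotic stabilization of systems that cannot be steered to the target in small time.

\end{document}
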